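# When Can Planning Heuristics Be Learned from Partially Ordered Plans?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning a linear search heuristic from plans whose steps are listed in an arbitrary executable order. Xu, Fern and Yoon attributed a failure of their learner LaSO\* to such reorderings and proposed training on partially ordered plans. We determine when this can work for safe STRIPS problems (1-safe Petri nets), with features that add over actions and plans that end in terminal states. We assume that greedy search finds *some* reordering of each training plan with a margin, so that LaSO\* would converge quickly if given that order.

If actions that share a precondition have identical preconditions, the order is not needed and the Perceptron error bound holds. Under the learning-with-errors (LWE) assumption, allowing any one other pattern of shared preconditions makes learning intractable. There are then distributions on which no polynomial-time learner solves a non-negligible fraction of new problems, whatever heuristic or search it uses, although each problem has only one partially ordered plan. When conflicting actions use only non-renewable initial facts, every hereditary class of conflict graphs is either learnable in quasi-polynomial time or LWE-hard, and we give the exact criterion. We also prove an unconditional exponential lower bound on what the LaSO\* convergence theorem can guarantee once plans are put in a canonical order.

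## 1 Introduction

A forward-search planner can be accelerated by solving some problems slowly and fitting a heuristic that leads a cheap search to the same plans. Xu, Fern and Yoon [2007] developed this idea into LaSO\*, which adjusts a linear heuristic whenever a training plan falls off the beam. They also identified a difficulty particular to planning: the steps of a plan can usually be permuted in many ways, and the order reported by a solver may mean little. They attributed their poor results in the Philosopher domain to this and suggested replacing each training plan by a partial order.

Later work trained on partially ordered plans in practice [Xu *et al.*, 2010] and showed that finding consistent weights can be NP-complete when several target paths are allowed [Xu *et al.*, 2009]. That hardness result leaves the proposal open. It concerns arbitrary target sets and a learner that keeps the given features and beam width. A practical learner could add features, widen the beam, or change its search procedure.

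Stronger forms of hardness are known when the intermediate steps of a sequence are hidden [Joshi *et al.*, 2025], and some orders of generating a sequence are known to be harder than others [Kim *et al.*, 2025]. In our setting every step is visible, the learner may generate steps in any order it likes, and it can test its own plans. Only the order in which commuting steps were taken is missing.

We show that this order can hold everything that makes learning feasible. Seat an even number of philosophers at a table, with one fork between each pair of neighbors. Give the action "philosopher $i$ takes both forks" the cost $i^2-2it$, where $t$ is a linear function of the unknown weights. Greedy search begins at the seat nearest $t$ and works outward, taking every second seat. The ordered plan reveals $t$ up to rounding, which is easy to learn from. The unordered plan reveals only the *parity* of the rounded value, which is how lattice cryptosystems hide their keys.

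Our main contributions are two classifications, both in the model of Section 2 and with hardness under LWE.

1. If a class of problems is specified by the patterns in which actions may share preconditions, it is efficiently learnable exactly when every pattern is *free-choice* (Corollary 1).
2. If conflicting actions use only non-renewable initial facts, learnability is governed by the connected induced bipartite subgraphs of the conflict graph. For hereditary classes, bounded size gives a quasi-polynomial learner and unbounded size gives hardness (Corollary 2).

The lower bounds rule out finding any plan at all. We further show, with no complexity assumption, that canonical orderings and new features cannot in general restore the LaSO\* guarantee (Theorem 4).

We first give the problem setup and review learning from totally ordered plans. We then describe two learners, prove their convergence, and turn to the hardness results.

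## 2 Learning from Partially Ordered Plans

**Planning Problems.** A STRIPS problem has an initial state, a set of goal facts, and a finite set of actions. Action $a$ is applicable in state $s$ if $\mathrm{Pre}(a)\subseteq s$, and it leads to $(s\setminus \mathrm{Del}(a))\cup \mathrm{Add}(a)$. A *run* is an executable action sequence, from the initial state unless stated otherwise. A *plan* is a run whose last state contains the goal. A run is *complete* if no action is applicable in its last state.

All our problems are *safe*, which means two things. First, $\mathrm{Del}(a)=\mathrm{Pre}(a)\neq\emptyset$, so a fact that is only read is deleted and added back. Second, $\mathrm{Add}(a)$ is disjoint from $s\setminus \mathrm{Pre}(a)$ whenever $a$ is applicable in a reachable state $s$. These are the 1-safe Petri nets, a standard representation of concurrency in planning [Hickmott *et al.*, 2007].

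In a safe problem each action changes the indicator vector of the state by a fixed vector. Hence a *reordering* of a run, meaning a run with the same actions and multiplicities, ends in the same state.

**Conflicts.** Two distinct actions *conflict* if they share a precondition. An action with a conflict is *contested*. The *conflict graph* has the contested actions as vertices and the conflicts as edges, and its components are *clusters*. We consider two ways of restricting conflicts.

- The *pattern* of a cluster is the list of its precondition sets, up to renaming. A pattern is *free-choice* if these sets are all equal [Desel and Esparza, 1995]. For a set $\Gamma$ of patterns, $\mathcal C(\Gamma)$ is the class of problems all of whose clusters have patterns in $\Gamma$.
- A problem is *flat* if the preconditions of its contested actions hold initially and are added by no action. For a class $\mathcal G$ of graphs, $\mathcal F(\mathcal G)$ is the class of flat problems whose clusters belong to $\mathcal G$. We call $\mathcal G$ *hereditary* if it is closed under induced subgraphs.

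**Heuristic Representation.** Each problem supplies a feature vector $\phi(a)\in\mathbb R^d$ for every action, with $\|\phi(a)-\phi(a')\|\le R$. The feature vector $F(\nu)$ of a search node $\nu$ is the sum of $\phi$ along its path, and the heuristic is $w\cdot F(\nu)$. Beam search of width one therefore keeps applying an action of least *cost* $w\cdot\phi(a)$. Continued until no action applies, this is the *greedy run*.

**Definition 1 (Greedy Margin).** *A unit vector $w$ has greedy margin $\delta$ on a complete plan $(a_1,\dots,a_T)$ if $w\cdot\phi(a)\ge w\cdot\phi(a_j)+\delta$ for every $j$ and every action $a\ne a_j$ applicable just before step $j$.*

**Learning to Plan.** In each round the learner receives a problem, outputs a run, and is then shown a complete plan $y$. It makes an *error* if its run is not a reordering of $y$. Our standing assumption is that one unknown unit vector $w^*$ has greedy margin $\delta$ on some reordering of every training plan, where $0<\delta\le R$.

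The learner knows $R$, $\delta$ and a bound on plan length. Runs are cut off at that bound, which we count in the problem size. A class is *efficiently learnable* if some learner has a number of errors and a time per round that are polynomial in the problem size, $d$ and $R/\delta$.

## 3 Learning from Totally Ordered Plans

LaSO\* runs beam search of width $b$ alongside a training plan. When the target node $\nu^*$ is pruned, it adds to the weights a multiple of the difference between the mean feature vector of the beam and $F(\nu^*)$.

A unit vector $w$ has *beam margin* $(b',\delta_1,\delta_2)$ if the following holds at each depth of each training problem. The quantity $w\cdot(F(\nu)-F(\nu^*))$ is at least $\delta_1$ for all but $b'$ of the other nodes $\nu$, and at least $-\delta_2$ for the exceptions. Let $R_F$ bound $\|F(\nu)-F(\nu^*)\|$. Xu *et al.* [2007] prove that

$$b>\Big(1+\frac{\delta_2}{\delta_1}\Big)b' \quad\text{implies at most}\quad \Big(\frac{bR_F}{\delta_1(b-b')-\delta_2b'}\Big)^2 \text{ updates.}\tag{1}$$

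Their analysis, like ours, rests on the Perceptron argument [Novikoff, 1962].

**Lemma 1.** *Suppose $v_1,\dots,v_E$ have norm at most $\rho$, and for all $i$ we have $(v_1+\dots+v_{i-1})\cdot v_i\le0$ and $W\cdot v_i\ge\mu>0$. Then $E\le(\rho\|W\|/\mu)^2$.*

*Proof.* The sum of the $v_i$ has squared norm at most $E\rho^2$, and its inner product with $W$ is at least $E\mu$. Apply Cauchy–Schwarz. □

At width one LaSO\* compares only siblings. So if each plan is presented in an order on which $w^*$ has greedy margin $\delta$, it makes at most $(R/\delta)^2$ updates, whatever the conflicts are. Any difficulty in our model is due to the missing order.

## 4 Learning Without the Order

Figure 1 gives two learners. Both use only the set of actions in the training plan.

**Free Choice.** The first learner is meant for problems in which conflicting actions are always applicable together. It compares a plan action only with the actions that conflict with it.

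**Duels.** The second learner is meant for flat problems. Let $G$ be the conflict graph and $S^*$ the set of contested actions in the training plan. This set is independent in $G$, since shared facts are never renewed.

The plan shows that each omitted action was more expensive than *some* neighbor in $S^*$, without showing which. We therefore compare small sets of actions. A *duel* is a pair $(A,B)$ of disjoint nonempty independent sets such that $G[A\cup B]$ is connected. It is *favorable* if $A\subseteq S^*$, $B\cap S^*=\emptyset$, and $A$ contains every neighbor of $B$ in $S^*$.

The learner scores duels by $\sigma(A,B)=W\cdot\Phi(A,B)$, where $\Phi$ is constructed in Lemma 3. These scores need not be transitive, so it finds its plan by divide and conquer. We write $\mathrm{nb}(I)$ for the set of neighbors of $I$.

```
FreeChoiceLearn
  w ← 0
  for every round
    output the greedy run under w; receive y
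    if some a in y conflicts with an a′ having w·φ(a′) ≤ w·φ(a)
      w ← w + φ(a′) − φ(a)

DuelLearn
  W ← 0
  for every round
    S ← Select(all contested actions)
    output a run that applies uncontested actions and
      actions of S for as long as possible; receive y
    if some favorable duel (A,B) has σ(A,B) ≤ 0
      W ← W + Φ(A,B)

Select(U)
  if U is empty, return ∅
  if G[U] is disconnected
    return the union of Select over its components
  X ← the separator of G[U] given by Lemma 4
  for every independent set I ⊆ X
    S_I ← I ∪ Select(U \ (X ∪ nb(I)))
  return the result of combining the S_I one at a time by Merge

Merge(S, S′)
  keep S ∩ S′ and the isolated vertices of G[S △ S′]
  for every other component of G[S △ S′], with sides A ⊆ S, B ⊆ S′
    keep A if σ(A,B) > 0, and keep B otherwise
  return the vertices kept
```

Figure 1: Two learners that ignore the order of the training plan.

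## 5 Convergence

We begin with a standard commutation property.

**Lemma 2.** *Let $y$ be a complete run from a reachable state $s$. Suppose $e$ is applicable in $s$ and conflicts with no action of $y$. Then some reordering of $y$ begins with $e$.*

*Proof.* Since $e$ is inapplicable at the end of $y$, some action of $y$ deletes one of its preconditions. That action must be $e$ itself. The actions before the first occurrence of $e$ have preconditions disjoint from $\mathrm{Pre}(e)$, so $e$ is applicable before each of them and disables none of them. Adjacent swaps move $e$ to the front. □

**Theorem 1.** *Suppose that any two conflicting actions are applicable in the same reachable states. Then FreeChoiceLearn makes at most $(R/\delta)^2$ errors.*

*Proof.* Consider a round with no update. If greedy search chooses an action $e$, then $e$ conflicts with no action of $y$, because such an action would be applicable and strictly cheaper. Applying Lemma 2 at every step shows that the greedy run is a reordering of $y$. Thus every error causes an update.

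In an update, $a'$ is applicable whenever $a$ is. In particular it is applicable when $a$ is taken in the reordering on which $w^*$ has its margin. Hence $w^*\cdot(\phi(a')-\phi(a))\ge\delta$, and Lemma 1 applies. □

The next lemma uses rational approximation of the sign function [Newman, 1964; Beigel *et al.*, 1995], as Klivans and Servedio [2008] did for intersections of halfspaces.

**Lemma 3.** *Let $k\ge2$. For duels with at most $k$ vertices there are vectors $\Phi(A,B)=-\Phi(B,A)$, independent of $w^*$ and of norm at most $\rho$, together with a vector $W^*$ and a number $\mu>0$, such that:*

1. *if some $a\in A$ is cheaper under $w^*$ than every member of $B$ by at least $\delta$, then $W^*\cdot\Phi(A,B)\ge\mu$;*
2. *$\rho\|W^*\|/\mu\le 2^{O(k^2\log k\,\log^2(2R/\delta))}$;*
3. *the inner product of two vectors $\Phi$ takes $2^{O(k^2)}\,\mathrm{poly}(d,\log(2R/\delta))$ arithmetic operations.*

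*Proof.* Put $\gamma=\delta/R$, $\ell=\lceil\log_2(1/\gamma)\rceil$ and $s=\lceil\log_9(4k)\rceil$. Define

$$P(\xi)=\prod_{i=0}^{\ell}(\xi+2^{-i})^{2s},\qquad Q(\xi)=P(\xi)+P(-\xi),\qquad r(\xi)=\frac{P(\xi)}{Q(\xi)}.$$

Then $Q(\xi)\ge P(|\xi|)\ge2^{-s\ell(\ell+1)}$, and $0\le r\le1$, and $r(-\xi)=1-r(\xi)$.

For $\xi\in[\gamma,1]$, every ratio $|2^{-i}-\xi|/(2^{-i}+\xi)$ is at most $1$. Some $i\le\ell$ has $\xi/2\le2^{-i}\le\xi$, and its ratio is at most $1/3$. Therefore $1-r(\xi)\le9^{-s}\le1/(4k)$ on this interval.

For $a\in A$ and $e\in B$, let $\xi_{ae}=w^*\cdot(\phi(e)-\phi(a))/R\in[-1,1]$, and put

$$\psi(A,B)=\Big(\prod_{a\in A,\,e\in B}Q(\xi_{ae})\Big)\sum_{a\in A}\prod_{e\in B}r(\xi_{ae}).$$

The denominators cancel. Expanding the remaining factors $Q$ writes $\psi(A,B)$ as a sum of at most $|A|2^{k^2}$ products, each with at most $D=2s(\ell+1)k^2$ factors. Each factor is the inner product of $(w^*,1)$ with a known vector of norm at most $\sqrt2$.

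Pad each product to length $D$ with the vector $(0,1)$, and replace it by the tensor product of its vectors. Summing gives a vector $\Phi_0(A,B)$ with $\psi(A,B)=W^*\cdot\Phi_0(A,B)$, where $W^*=(w^*,1)^{\otimes D}$. Set $\Phi(A,B)=\Phi_0(A,B)-\Phi_0(B,A)$. Then $\|W^*\|=2^{D/2}$ and we may take $\rho=k2^{k^2}2^{D/2}$. Inner products of tensor products factorize, which gives claim 3.

Finally, $W^*\cdot\Phi(A,B)$ equals $\prod Q(\xi_{ae})$ times

$$\sum_{a\in A}\prod_{e\in B}r(\xi_{ae})-\sum_{e\in B}\prod_{a\in A}\big(1-r(\xi_{ae})\big).$$

Under the hypothesis of claim 1, the first sum is at least $3/4$ and the second is at most $1/4$. Claims 1 and 2 follow with $\mu=\frac12\,2^{-s\ell(\ell+1)k^2}$. □

The separator comes from the path argument of Gyárfás [1987], which Bacsó *et al.* [2019] applied to independent set problems.

**Lemma 4.** *Let $H$ be a connected graph whose connected induced bipartite subgraphs have at most $k$ vertices. One can find in polynomial time a vertex set $X$ such that every component of $H-X$ has at most half the vertices of $H$, and every independent subset of $X$ has at most $k^2$ vertices.*

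*Proof.* Let $C_0$ be the vertex set of $H$ and choose any vertex $v_1$. Given $v_1,\dots,v_i$, let $X_i$ consist of these vertices and their neighbors. Stop if no component of $H-X_i$ has more than half the vertices. Otherwise call that component $C_i$.

We have $C_i\subseteq C_{i-1}$, and the inclusion is strict because $C_{i-1}$ contains $v_i$ or a neighbor of it. Since $C_{i-1}$ is connected, some $v_{i+1}\in C_{i-1}\setminus C_i$ has a neighbor in $C_i$. This vertex lies in $X_i\setminus X_{i-1}$, where $X_0=\emptyset$, and differs from $v_i$. So $v_1,\dots,v_{i+1}$ is an induced path.

The process therefore stops with $i\le k$, and we take $X=X_i$. A vertex together with an independent set of its neighbors induces a star. Hence each of the $i$ closed neighborhoods contains at most $k$ vertices of any independent set. □

**Theorem 2.** *Consider flat problems with at most $N$ actions, in whose conflict graphs every connected induced bipartite subgraph has at most $k$ vertices, where $k\ge2$. DuelLearn makes at most*

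$$E=2^{O(k^2\log k\,\log^2(2R/\delta))}$$

*errors. Each round takes $E\cdot N^{O(k^2\log N)}$ arithmetic operations, times a polynomial in $d$ and the problem size.*

*Proof.* A contested action $e\notin S^*$ is applicable initially and inapplicable at the end of the plan. In the reordering on which $w^*$ has its margin, consider the first action that deletes a precondition of $e$. It is a neighbor of $e$ in $S^*$, and it is cheaper than $e$ by at least $\delta$. Thus, in a favorable duel, the cheapest member of $A$ is cheaper than every member of $B$ by at least $\delta$. Lemmas 1 and 3 now bound the number of updates by $E$.

It remains to show that a round without an update has no error. In such a round every favorable duel has a positive score. Call $U$ *closed* if, for each $e\in U\setminus S^*$, it contains all neighbors of $e$ in $S^*$. We show by induction on $|U|$ that $\mathrm{Select}(U)=S^*\cap U$ for closed $U$. Note that Select and Merge always return independent sets.

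The components of a closed set are closed, so assume $G[U]$ is connected. Take $I=S^*\cap X$ and $U'=U\setminus(X\cup\mathrm{nb}(I))$. Let $a\in S^*$ be a neighbor of some $e\in U'\setminus S^*$. Then $a\in U$. Also $a\notin X$, since otherwise $e\in\mathrm{nb}(I)$, and $a\notin\mathrm{nb}(I)$, since $S^*$ is independent. So $U'$ is closed, and by induction $S_I=S^*\cap U$.

Now merge $S^*\cap U$ with any independent set $S\subseteq U$, in either order. Each $e\in S\setminus S^*$ has at least one neighbor in $S^*$, and all such neighbors lie in $U\setminus S$. Hence the isolated vertices of the symmetric difference belong to $S^*$, and its other components are favorable duels. The merge returns $S^*\cap U$, which completes the induction.

The full vertex set is closed, so the learner selects $S^*$. None of the actions it then applies conflicts with an action of $y$. By Lemma 2 its run is a reordering of $y$.

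For the running time, a call on a connected set tries at most $(N+1)^{k^2}$ sets $I$ and recurses on components of at most half the size. There are $N^{O(k)}$ duels to check. We store $W$ as the list of past updates and compute scores by Lemma 3. □

Neither bound depends on the number of reorderings of a plan.

## 6 Hardness Results

We first construct small problems whose plans reveal only a parity. We then combine them so that a good heuristic acts as a decryption key, following the general method of Kearns and Valiant [1994].

**Parity Switches.** The reduction needs the following properties.

**Definition 2 (Parity Switch).** *A parity switch of range $L$ is a safe problem with two action sets $Y_0,Y_1$, two output facts $o_0,o_1$, and action costs $c_a(t)$ that are polynomials of degree at most two. The outputs are not initial facts, preconditions or goals. We require:*

- *(S1) No run adds an initial fact, adds a fact twice, or adds both outputs.*
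- *(S2) The action set of every plan is $Y_0$ or $Y_1$, and $Y_u$ adds $o_u$.*
- *(S3) If $|t-p|\le1/8$ for an integer $p\in[0,L]$, then any two costs differ by at least $1/8$, and the greedy run is a plan with action set $Y_{p\bmod2}$.*

**Lemma 5.** *For every odd $L\ge3$ there is a parity switch of range $L$ in each of the following classes:*

- *(a) flat problems whose clusters are paths;*
- *(b) flat problems whose clusters are even cycles;*
- *(c) flat problems whose clusters are stars;*
- *(d) $\mathcal C(\{\Pi\})$, for any fixed pattern $\Pi$ that is not free-choice.*

*The construction time and the magnitudes of the cost coefficients are polynomial in $L$.*

*Proof.* For $0\le i\le L$ let $\kappa_i=(i-t-\frac14)^2$. In the situation of (S3), $t+\frac14$ lies in $[p+\frac18,p+\frac38]$. So $\kappa_i$ is least at $i=p$ and increases as $i$ moves away from $p$ on either side. Moreover $\kappa_p\le9/64$, while $\kappa_i\ge25/64$ for $i\neq p$. For $i\ne j$,

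$$|\kappa_i-\kappa_j|=|i-j|\cdot|i+j-2t-\tfrac12|\ge\tfrac14 .$$

*(a) and (b).* Take the path or cycle with vertices $0,\dots,L$ in order. Each edge has an initial fact, its fork, and a goal fact recording that the fork was used. Action $i$ consumes the forks at vertex $i$, adds their goal facts, and costs $\kappa_i$. Actions $0$ and $1$ also add $o_0$ and $o_1$, respectively.

Each fork is consumed at most once, which gives (S1). A plan must choose exactly one end of every edge. So (S2) holds with $Y_u=\{i:i\equiv u \pmod 2\}$.

For (S3), suppose greedy search has so far taken only actions with the parity of $p$. An action $i$ of the other parity has a cheaper neighbor in the direction of $p$. That neighbor has either been taken, disabling $i$, or is still applicable. In both cases $i$ is not chosen. Greedy search therefore takes exactly $Y_{p\bmod2}$.

*(c).* Use forks and goal facts in the same way on a star. There is a leaf of cost $\kappa_i$ for each even $i$, and the center costs $17/64$. Leaf $0$ adds $o_0$ and the center adds $o_1$. Properties (S1) and (S2) hold as before, with $Y_0$ the leaves and $Y_1$ the center. If $p$ is odd, the center is cheapest. If $p$ is even, leaf $p$ is taken first and the other leaves follow. This case adapts the quadratic encoding of lattice decryption used by Klivans and Sherstov [2009].

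*(d).* Since $\Pi$ is connected and not free-choice, it has conflicting actions $a_0,a_1$ whose precondition sets satisfy $P_0\not\subseteq P_1$. Consider the actions of $\Pi$ whose preconditions lie within $P_0\cup P_1$. Among these, let $S_u$ be a maximal conflict-free set containing $a_u$. Every member of $S_0$ conflicts with $a_1$, every member of $S_1$ conflicts with $a_0$, and the two sets are disjoint.

For each conflicting pair in $S_0\times S_1$, introduce a goal fact added by both actions. Let $a_u$ also add $o_u$. The other actions of $\Pi$ add nothing. No fact of $\Pi$ holds initially.

Now introduce two chains of uncontested actions, $r_0,r_2,\dots,r_{L-1}$ and $r_1,r_3,\dots,r_L$. Each chain starts from a private initial fact, and consecutive actions are linked by private facts. The even chain ends by adding $P_1$. The odd chain ends by adding $P_0\setminus P_1$. Each also ends by adding a goal fact of its own.

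Every fact of $\Pi$ is added at most once, so no run contains two conflicting actions. This gives (S1). A plan contains both chains and exactly one of $a_0,a_1$. If it contains $a_u$, the goal facts shared with $a_{1-u}$ force all of $S_u$, and maximality excludes every other action of $\Pi$. So (S2) holds, with $Y_u$ consisting of both chains and $S_u$.

Let $\Lambda=(L+1)^2$, which bounds every $\kappa_i$. Give $r_i$ cost $-\kappa_i$, give $a_0$ cost $-\Lambda-2$, and give $a_1$ cost $-\Lambda-1$. Give the remaining actions of $\Pi$ the costs $1,2,\dots$, with the members of $S_0\cup S_1$ first.

No action of positive cost is taken while a chain is unfinished. Since $r_p$ is the most expensive chain action, its chain finishes last.

- If $p$ is even, $a_0$ and $a_1$ become applicable together, and $a_0$ is taken.
- If $p$ is odd, $a_1$ becomes applicable before $a_0$ and is taken at once.

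Taking $a_u$ disables all of $S_{1-u}$. After the chains finish, greedy search takes the rest of $S_u$, and by maximality it then stops. This proves (S3). □

**The Reduction.** Let $q$ be the least prime that is at least $n^4$. Put $\bar m=\lceil n\log_2q\rceil+2n$ and $m=\bar m+n$.

**Assumption (LWE).** *There is a polynomial-time samplable distribution $\chi_n$ on the integers in $[-n^2,n^2]$ with the following property. Choose $M\in\mathbb Z_q^{m\times n}$ and $u\in\{0,1\}^n$ uniformly, and choose $e\sim\chi_n^m$. Given $M$ and $Mu+e\bmod q$, no randomized polynomial-time algorithm finds $u$ with non-negligible probability.*

This is the binary-secret search form of the assumption of Regev [2009]. For suitable Gaussian errors it follows from the usual form with polynomial modulus [Brakerski *et al.*, 2013; Micciancio, 2018].

**Theorem 3.** *Fix any one of the classes in Lemma 5. For all large $n$, a randomized procedure running in time $\mathrm{poly}(n)$ produces a weight vector and a polynomial-time sampler of problems in that class, such that:*

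1. *The plans of each sampled problem are exactly the linearizations of one partial order.*
2. *The normalized weight vector has greedy margin $\delta$ on one of these plans, where $R/\delta\le\mathrm{poly}(n)$.*
3. *Under LWE, every randomized polynomial-time algorithm finds a plan for a fresh problem with only negligible probability. This holds even if it is given the sampler and polynomially many sampled problems with their partial orders. The probability includes the randomness of the procedure.*

*Proof.* **The key.** We use a lattice trapdoor of the kind given by Micciancio and Peikert [2012]. Choose $\bar M\in\mathbb Z_q^{\bar m\times n}$ and $\bar z_1,\dots,\bar z_n\in\{0,1\}^{\bar m}$ uniformly and independently. Let $h=(q-1)/2$, and let $\mathbf 1_j$ be the $j$th unit vector of length $n$.

Form $M$ by appending to $\bar M$ the $n$ rows $h\mathbf 1_j^\top-\bar z_j^\top\bar M$. Then $z_j=(\bar z_j,\mathbf 1_j)$ satisfies $z_j^\top M\equiv h\mathbf 1_j^\top\pmod q$.

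The maps $\bar z\mapsto\bar z^\top\bar M$ form a universal hash family. By the leftover hash lemma [Håstad *et al.*, 1999], $(\bar M,\bar z_j^\top\bar M)$ is within statistical distance $\frac12\sqrt{q^n/2^{\bar m}}\le2^{-n}$ of uniform. Replacing the appended rows one at a time shows that $M$ is within $n2^{-n}$ of uniform.

The sampler knows only $M$. It draws $u$ and $e$ as in the assumption and builds a problem from $M$ and $v=Mu+e\bmod q$, with $v\in\{0,\dots,q-1\}^m$. Put $t_j=2z_j\cdot v/q\in[0,2m]$. Since $z_j\cdot v\equiv hu_j+z_j\cdot e\pmod q$, there is an integer $p_j\equiv u_j\pmod2$ with

$$|t_j-p_j|\le\frac{1+2mn^2}{q}\le\frac18 .\tag{2}$$

Call $u'\in\{0,1\}^n$ *valid* if $v-Mu'$ is congruent modulo $q$ to a vector in $[-n^2,n^2]^m$. The derivation of (2) applies to every valid vector, so $u$ is the only one.

**The problem.** Take $n$ disjoint switches of range $L=2m+1$ and keep all their goals. Take also a polynomial-size circuit that tests validity and whose gates each have two inputs. We attach it to the switches without creating conflicts.

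Each gate has four actions, one for each row of its truth table. Each of these has two private preconditions, asserting that the two inputs have the values in that row. To *set* a circuit input or gate to a value means to add all the private facts that assert this value for it.

In switch $j$, adding $o_i$ is replaced by setting input $j$ to $i$. A row action sets its gate to the value in that row and adds a goal fact belonging to the gate. The rows of the output gate that have value $1$ add one further goal fact, *accept*.

By (S1) and induction over the circuit, every run sets each input and gate at most once. So no fact is added twice, no initial fact is added, and the problem is safe. The circuit actions are uncontested, so the problem lies in the chosen class.

By (S2), a plan uses $Y_{u'_j}$ in switch $j$ for some $u'\in\{0,1\}^n$. The remaining goals force it to evaluate every gate on $u'$ and to accept. Hence $u'=u$. All plans therefore have the same action set $Y$, with each action used once, and $Y$ is computable in polynomial time from $M$, $v$ and $u$.

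A plan exists, as the greedy run below shows. Each fact thus has at most one producer and at most one consumer in $Y$. It follows that the plans are exactly the orderings of $Y$ in which producers precede consumers. This proves claim 1.

**The features.** Let

$$\hat w=(1,\ z_1,\ z_1\otimes z_1,\ \dots,\ z_n,\ z_n\otimes z_n).$$

Choose an integer $K=\mathrm{poly}(n)$ with $K\ge2|c_a(t)|+1$ for all switch actions $a$ and all $t\in[0,L]$. Put $\tilde v=2v/q$.

Consider an action of switch $j$ with cost $\lambda_0+\lambda_1t+\lambda_2t^2$. Its first feature is $\lambda_0+jK$. Its features in the two blocks belonging to $z_j$ are $\lambda_1\tilde v$ and $\lambda_2\,\tilde v\otimes\tilde v$, and its other features are zero. Its cost under $\hat w$ is then $c_a(t_j)+jK$. The circuit actions have the first features $(n+1)K+1,(n+1)K+2,\dots$ and no others. All features are computable from $M$ and $v$.

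Greedy search completes the switches in turn and then evaluates the circuit. By (2) and (S3), switch $j$ produces $u_j$, so the run is a plan. Each chosen action is cheaper than every alternative by at least $1/8$. Both $\|\hat w\|$ and the feature norms are polynomially bounded, so normalizing $\hat w$ proves claim 2.

**The simulation.** Suppose an algorithm succeeds with probability $\varepsilon$. Given an LWE instance $(M,v)$, we generate its training problems from $M$ using pairs $(u,e)$ drawn by us. Knowing these pairs, we can supply the partial orders. We then present the problem built from $(M,v)$ and read the secret from the returned plan.

If $M$ is distributed as in our construction, this is exactly the learning experiment. Replacing $M$ by a uniform matrix changes the success probability by at most $n2^{-n}$. We therefore solve LWE with probability at least $\varepsilon-n2^{-n}$, which proves claim 3. □

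The algorithm in claim 3 may linearize the training plans in any efficient way, construct features, train a nonlinear heuristic, and search with any polynomial beam width. Yet LaSO\* at width one learns the same problems with polynomially many updates when the same plans are listed in greedy order.

**Classification.** Suppose a learner makes at most $E$ errors. Run it on $2E$ independent problems, giving it an efficiently computed linearization of each partial order. It succeeds on a uniformly chosen round with probability at least $1/2$. So under LWE no class in Lemma 5 is efficiently learnable.

**Corollary 1.** *Assume LWE. The class $\mathcal C(\Gamma)$ is efficiently learnable if and only if every pattern in $\Gamma$ is free-choice.*

*Proof.* Use Theorem 1 in one direction and case (d) of Lemma 5, with Theorem 3, in the other. □

**Corollary 2.** *Let $\mathcal G$ be a hereditary graph class, and let $k$ be the supremum of the number of vertices in its connected bipartite members.*

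1. *If $k\le2$, then $\mathcal F(\mathcal G)$ is efficiently learnable with at most $(R/\delta)^2$ errors.*
2. *If $k<\infty$, it is learnable with quasi-polynomial errors and time.*
3. *If $k=\infty$, it is not efficiently learnable under LWE. A learner with quasi-polynomial errors and time would solve the LWE problem in quasi-polynomial time.*

*Proof.* If $k\le2$, there is no induced three-vertex path, so clusters are cliques. In a flat problem the actions of a clique are all applicable until one is taken, and none is applicable afterwards. Theorem 1 applies. The second case is Theorem 2.

If $k=\infty$, the connected bipartite members have unbounded degree or unbounded diameter. They therefore contain arbitrarily large induced stars or arbitrarily long induced paths. By heredity, $\mathcal G$ contains all stars or all paths. Theorem 3 applies, and its simulation has polynomial overhead. □

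Interval graphs and line graphs contain all paths, and the contested actions alone reveal the secret. So the hardness also applies to learning linear priority rules for greedy interval scheduling or greedy matching from unordered solutions.

**State-Dependent Features.** Theorem 1 relies on features being attached to actions. To see this, modify switch (d) so that the cluster consists of $a_0$ and $a_1$ alone, with one common precondition supplied by the even chain. This cluster is free-choice. Add a feature that raises the cost of $a_0$ by $2$ while the goal fact of the odd chain is false. Greedy search still takes $a_0$ exactly when the odd chain finishes first, and the proof of Theorem 3 goes through. Under LWE, features that each inspect a single state fact are thus enough to make free-choice problems hard.

**An Unconditional Bound.** A natural remedy for reorderings is to put every training plan in a canonical order and then enrich the features. We show that this cannot in general restore guarantee (1), even with unlimited computation. The proof adapts the orthogonality argument used for parities in statistical query learning [Blum *et al.*, 1994].

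Take $n$ cycle switches of range $2n+1$ and no circuit. A problem is indexed by $\mathbf v=(v_1,\dots,v_n)$ with $v_j\in\{0,1\}^{2n}$. A hidden vector $z\in\{0,1\}^{2n}$ sets $t_j=v_j\cdot z$. Define the features as in Theorem 3, with $v_j$ in place of $\tilde v$ and with every $z_j=z$.

The greedy plan has $R/\delta\le\mathrm{poly}(n)$. Its action set is given by the parity vector $u_z(\mathbf v)=(v_j\cdot z\bmod2)_j$. Here all $2^n$ parity vectors give plans, of equal length, and the task is to reproduce the greedy one. An *ordering rule* is any function that assigns to each pair $(\mathbf v,u)$ a plan $y(\mathbf v,u)$ with parity vector $u$.

**Theorem 4.** *For every ordering rule and every map $F$ from search nodes into a Hilbert space, there is a $z$ with the following property. Suppose a unit vector has beam margin $(b',\delta_1,\delta_2)$, with $\delta_1>0$, on the plans $y(\mathbf v,u_z(\mathbf v))$ for all $\mathbf v$. Then either (1) requires width at least $2^{n-1}$, or its bound on updates is at least $2^{n-2}$.*

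*Proof.* Let $\mathbf v$ and $u$ be uniform and independent. Write $f(\mathbf v,u)$ for the feature vector of the last node of $y(\mathbf v,u)$, minus its mean over $u$. Whichever $z$ defines the targets, $\mathbb E\|f\|^2\le R_F^2$, because the mean minimizes expected squared distance.

Let $g_z(\mathbf v,u)=2^n\,\mathbb 1[u=u_z(\mathbf v)]-1$. For $z\ne z'$ we have $\Pr[u_z(\mathbf v)=u_{z'}(\mathbf v)]=2^{-n}$. So the $2^{2n}$ functions $g_z$ are orthogonal, and $\mathbb E g_z^2=2^n-1$. Put

$$V_z=\mathbb E[g_zf]=\mathbb E_{\mathbf v}\,f(\mathbf v,u_z(\mathbf v)).$$

Bessel's inequality gives $\sum_z\|V_z\|^2\le2^n\,\mathbb E\|f\|^2$. Fix $z$ minimizing $\|V_z\|$, so that $\|V_z\|\le2^{-n/2}R_F$.

Let $w$ have the stated margin, and put $\theta=(1+\delta_2/\delta_1)b'$. Averaging the margin inequalities over the $2^n$ final nodes, and then over $\mathbf v$, gives

$$-w\cdot V_z\ge\frac{(2^n-1-b')\delta_1-b'\delta_2}{2^n}=\delta_1\Big(1-\frac{1+\theta}{2^n}\Big).$$

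If $1+\theta>2^{n-1}$, every integer $b>\theta$ is at least $2^{n-1}$. Otherwise $\delta_1/2\le2^{-n/2}R_F$, and the bound in (1) is at least $(R_F/\delta_1)^2\ge2^{n-2}$. □

The proof compares the target only with plans that have different action sets. The theorem therefore holds even if reorderings of the target are exempt from the margin condition.

## 7 Summary and Future Work

We examined whether a partially ordered plan can replace an ordered one as training data for a greedy linear heuristic. For safe problems with additive features and complete training plans, it can when all conflicts are free-choice. Under LWE, any other pattern of conflict permits problem distributions on which every efficient learner fails. For hereditary classes of flat problems, quasi-polynomial learning is possible unless the conflict graphs contain arbitrarily long induced paths or arbitrarily large induced stars, in which case learning is LWE-hard.

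The hard distributions are constructed. In particular, our table of philosophers is not the competition benchmark, and the results do not explain any particular experiment. They show that a general guarantee needs more than a margin on some reordering, such as information about the order or an assumption on the problem distribution.

Two questions remain. The first is whether the second case of Corollary 2 admits a polynomial-time learner. For a three-vertex path, the middle action is chosen exactly when two linear inequalities hold, so this is closely related to learning an intersection of two halfspaces with a margin. The second is whether the parameter of Theorem 2 has a counterpart for problems that are not flat, which would also have to measure races between causal chains.

## References

[Bacsó *et al.*, 2019] G. Bacsó, D. Lokshtanov, D. Marx, M. Pilipczuk, Z. Tuza, and E. J. van Leeuwen. Subexponential-time algorithms for maximum independent set in $P_t$-free and broom-free graphs. *Algorithmica*, 81, 2019.

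[Beigel *et al.*, 1995] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *JCSS*, 50, 1995.

[Blum *et al.*, 1994] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

[Brakerski *et al.*, 2013] Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. In *STOC*, 2013.

[Desel and Esparza, 1995] J. Desel and J. Esparza. *Free Choice Petri Nets*. Cambridge University Press, 1995.

[Gyárfás, 1987] A. Gyárfás. Problems from the world surrounding perfect graphs. *Zastosowania Matematyki*, 19, 1987.

[Håstad *et al.*, 1999] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28, 1999.

[Hickmott *et al.*, 2007] S. Hickmott, J. Rintanen, S. Thiébaux, and L. White. Planning via Petri net unfolding. In *IJCAI*, 2007.

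[Joshi *et al.*, 2025] N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. In *COLT*, 2025.

[Kearns and Valiant, 1994] M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*, 41, 1994.

[Kim *et al.*, 2025] J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen. Train for the worst, plan for the best: Understanding token ordering in masked diffusions. In *ICML*, 2025.

[Klivans and Servedio, 2008] A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *JCSS*, 74, 2008.

[Klivans and Sherstov, 2009] A. Klivans and A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *JCSS*, 75, 2009.

[Micciancio, 2018] D. Micciancio. On the hardness of learning with errors with binary secrets. *Theory of Computing*, 14, 2018.

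[Micciancio and Peikert, 2012] D. Micciancio and C. Peikert. Trapdoors for lattices: Simpler, tighter, faster, smaller. In *EUROCRYPT*, 2012.

[Newman, 1964] D. J. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 11, 1964.

[Novikoff, 1962] A. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

[Regev, 2009] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *JACM*, 56, 2009.

[Xu *et al.*, 2007] Y. Xu, A. Fern, and S. Yoon. Discriminative learning of beam-search heuristics for planning. In *IJCAI*, 2007.

[Xu *et al.*, 2009] Y. Xu, A. Fern, and S. Yoon. Learning linear ranking functions for beam search with application to planning. *JMLR*, 10:1571–1610, 2009.

[Xu *et al.*, 2010] Y. Xu, A. Fern, and S. Yoon. Iterative learning of weighted rule sets for greedy search. In *ICAPS*, 2010.
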